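\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{reflist}
 {\begin{list}{}{\leftmargin=.2in \itemindent=-.2in \itemsep=2pt}}{\end{list}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cCB}{\mathcal{CB}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{A short proof of the error asymptotics for spline approximation\\
of a random process with singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a random process on $[0,1]$ be H\"older smooth in quadratic mean, and let
its $m$-th derivative be locally stationary with index $0<\beta<1$ away from
the origin. Abramowicz and Seleznjev found the exact asymptotics, of order
$n^{-(m+\beta)}$, of its mean $L_p$ error under composite Hermite spline
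interpolation. The spline degrees must match the smoothness, and the knots are
quantiles of a density satisfying a condition at the origin. We give a short
self-contained proof of their theorem with no added hypotheses. It rests on one
inequality and one change of variables, and it treats all $m\ge0$ and all
$1\le p\le\infty$ together.
\end{abstract}

\textbf{Keywords}: Hermite splines, local stationarity, sampling design,
singularity, variogram

\section{Introduction}

Let a second order random process $X(t)$, $t\in[0,1]$, be recovered from
observations at $n+1$ knots, and suppose that it is rougher in quadratic mean
(q.m.) at the origin than elsewhere. With equidistant knots, this one point may
determine the rate of approximation. As for deterministic functions (see, e.g.,
de Boor, 1973), the remedy is to concentrate the knots near the singularity.

To be specific, let $X$ have q.m.\ smoothness $l+\alpha$ on $[0,1]$, and let
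$X^{(m)}$ be locally stationary on $(0,1]$ in the sense of Berman (1974), with
index $\beta<1$ and local stationarity function $c$. Abramowicz and Seleznjev
(2011a, Theorem~1) interpolate $X$ by a composite Hermite spline of suitable
degrees at the quantiles of a density $h$. Under the condition (C) recalled
below, they show that the mean $L_p$ error is asymptotic to
$b\,\|c^{1/2}h^{-(m+\beta)}\|_p\,n^{-(m+\beta)}$, where $b$ is the two-point
interpolation error of an $m$-fold integrated fractional Brownian motion. The
case without singularity is due to Seleznjev (2000). For related results on
quadratures and on variable smoothness, see Abramowicz and Seleznjev (2011b)
and Hashorva et al.\ (2012).

The original proof is the only one that we know. It is carried out once for
$p=\infty$ and once for $p<\infty$, each time over three groups of intervals.
It uses Peano kernels for differentiable processes and separate calculations
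for $l=0$ and $m=0$. The step that produces the constant $b$ is outlined with a
reference to Seleznjev (2000). Two observations make the argument shorter and
also supply that step.

First, the squared error on any interval is a bounded linear functional of the
variogram $\E(X^{(m)}(x)-X^{(m)}(y))^2$. This gives one inequality,
Proposition~\ref{pr}, valid for all $m\ge0$ and containing a free parameter
$\lambda$. For $\lambda=0$ it yields every upper bound that we need, and for
$\lambda=c(t)$ it yields the exact constant. Second, if the position within an
interval is made a separate variable, the scaled error \emph{converges} in
$L_p$ of the unit square, and its limit is a product. No Riemann sums or
discrete maxima have to be evaluated, and the two cases of (C) affect only the
formula for a majorant.

The ingredients have earlier sources. Representation \eqref{eq:rep} is Peano's,
with a measure in place of a kernel (see Davis, 1975, and, in q.m., Seleznjev,
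2000). Identity \eqref{eq:var} is standard in geostatistics (Matheron, 1973);
Abramowicz and Seleznjev (2013) use a form of it for multilinear interpolation.
The second variable is borrowed from the unfolding method in homogenization
(Cioranescu et al., 2002). From the original proof we keep the separate
treatment of the first interval and the use of the shifting property
\eqref{eq:shift}. Beyond elementary analysis, the only result quoted without
proof is the uniform convergence theorem for regularly varying functions.

The rest of this section fixes the notation and states the inequality.
Section~\ref{se:res} presents the theorem and a corollary for smoother
processes, Section~\ref{se:ex} checks the theorem on an exactly computable
example, and Section~\ref{se:pro} gives the proofs.

\subsection{Basic notation}

Write $\|Z\|:=(\E Z^2)^{1/2}$ for $Z\in L^2(\Omega)$. Derivatives and integrals
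of processes are understood in q.m., and $\cC^m(I)$ consists of the processes
with $m$ continuous derivatives on an interval $I$. For $1\le p\le\infty$, let
$\|X\|_p$ be the $L_p[0,1]$ norm of $t\mapsto\|X(t)\|$, and put $1/\infty=0$.
For $X\in\cC^m(I)$ and $0<\beta\le1$, set
\[
 Q(x,y)=Q^{m,\beta}(x,y):=
 \frac{\|X^{(m)}(x)-X^{(m)}(y)\|^2}{|x-y|^{2\beta}},\qquad x\ne y,
 \qquad\quad \nu:=m+\beta .
\]
Two classes of processes are needed.

\smallskip\noindent
(i) $X\in\cC^{l,\alpha}([0,1],M)$, $0<\alpha\le1$, means that
$X\in\cC^l([0,1])$ and $Q^{l,\alpha}\le M$.

\smallskip\noindent
(ii) For nonnegative continuous functions $c,V$ on $(0,1]$,
$X\in\cCB^{m,\beta}((0,1],c,V)$ means that $X\in\cC^m((0,1])$ and
\begin{align}
 &Q(x,y)\le\max_{[x,y]}V,\qquad 0<x<y\le1, \label{eq:V}\\
 &Q(x,y)-c(x)\to0\ \text{ as } |x-y|\to0,\ \text{ uniformly on $[\delta,1]$
 for each }\delta>0. \label{eq:c}
\end{align}
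Letting $y\to x$ in \eqref{eq:V} shows that $c\le V$.

Let $h$ be a probability density, positive and continuous on $(0,1]$. Put
\[
 H(t):=\int_0^t h(x)\,dx,\qquad G:=H^{-1},\qquad g:=G'=1/h(G(\cdot)),
\]
and suppose that $g$ extends continuously to $[0,1]$. The designs $T_n$ with
knots $t_j=G(j/n)$, $j=0,\dots,n$, form a \emph{quasi regular sequence},
qRS$(h)$. This notion extends the regular sequences of Sacks and Ylvisaker
(1966).

For odd $k$, let $P_{k,I}X$ be the polynomial of degree at most $k$, with
coefficients in $L^2(\Omega)$, that matches $X$ and its first $(k-1)/2$
derivatives at both ends of $I$. We abbreviate $P_k:=P_{k,[0,1]}$. For odd
$q\le k$, the \emph{composite Hermite spline} $H_{q,k}(X,T_n)$ equals
$P_{q,I}X$ on $I=[0,t_1]$ and $P_{k,I}X$ on each $I=[t_{j-1},t_j]$, $j\ge2$.

Let $B$ be a fractional Brownian motion with Hurst parameter $\beta$, so that
$B(0)=0$ and $\|B(v)-B(w)\|=|v-w|^\beta$. Let $B_m$ be its $m$-fold integral
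from $0$, with $B_0=B$. For $k\le2m+1$, define the continuous function $\psi$
and its norm by
\[
 \psi(u):=\|(B_m-P_kB_m)(u)\|,\quad u\in[0,1],\qquad
 b^{m,\beta}_{k,p}:=\|\psi\|_p .
\]
Our basic inequality compares the interpolation error of an arbitrary process
with $\psi$.

\begin{proposition}\label{pr}
Let $k$ be odd, $0\le m\le k\le 2m+1$, and $0<\beta\le1$. There is a constant
$K=K(m,k)$ such that for every interval $I=[a,a+\Delta]$, every
$X\in\cC^m(I)$, all $u\in[0,1]$, and all $\lambda\ge0$,
\[
 \Bigl|\,\Delta^{-\nu}\|(X-P_{k,I}X)(a+\Delta u)\|-\lambda^{1/2}\psi(u)\Bigr|
 \le K\sup_{x,y\in I,\ x\ne y}|Q(x,y)-\lambda|^{1/2}.
\]
\end{proposition}

Finally, a positive measurable function $r$ is \emph{regularly varying} at the
origin if, for some $\rho$, $r(xs)/r(s)\to x^\rho$ as $s\to0+$ for every $x>0$.
By the uniform convergence theorem (Bingham et al., 1987, Theorem 1.5.2), this
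limit is uniform in $x\in[1/2,2]$. Hence $r$ has the \emph{shifting property}:
for some $C,s_0>0$,
\begin{equation}\label{eq:shift}
 r(s)\le C\,r(s')\qquad\text{whenever } s,s'\in(0,s_0]
 \text{ and } 1/2\le s/s'\le2 .
\end{equation}

\section{Results}\label{se:res}

The hypothesis of Abramowicz and Seleznjev (2011a) on $h$ and $V$ is as
follows.

\smallskip\noindent
(C) Near the origin $g\le r$, where $r$ is regularly varying and
\begin{equation}\label{eq:r}
 r(s)=o\bigl(s^{\nu/\sigma-1}\bigr)\ \text{ as } s\to0,
 \qquad \sigma:=l+\alpha+1/p .
\end{equation}
For $p=\infty$, moreover, $V(t)^{1/2}r(H(t))^\nu\to0$ as $t\to0$. For
$p<\infty$, moreover, $V(G(\cdot))^{1/2}\le R$ near the origin, where $R$ is
regularly varying and $R(H(\cdot))\,r(H(\cdot))^\nu\in L_p[0,\delta]$ for some
$\delta>0$.

\begin{theorem}[Abramowicz and Seleznjev]\label{th}
Suppose that $X\in\cC^{l,\alpha}([0,1],M)\cap\cCB^{m,\beta}((0,1],c,V)$ with
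$l+\alpha\le m+\beta$, and that the odd degrees $q\le k$ satisfy
$l\le q\le2l+1$ and $m\le k\le2m+1$. If $1\le p\le\infty$, $\{T_n\}$ is
qRS$(h)$, and {\rm(C)} holds, then
\begin{equation}\label{eq:main}
 \lim_{n\to\infty}n^{m+\beta}\,\|X-H_{q,k}(X,T_n)\|_p
 =b^{m,\beta}_{k,p}\,\bigl\|c^{1/2}h^{-(m+\beta)}\bigr\|_p<\infty .
\end{equation}
The limit is positive if $\beta<1$ and $c\not\equiv0$.
\end{theorem}

\noindent\textbf{Remark 1} (i) The original statement takes $c$ and $V$
positive. It also requires the mean $f$ of $X$ to have a $\theta$-H\"older
$m$-th derivative on $[0,1]$, with $\beta<\theta\le1$. In particular $\beta<1$,
so Theorem~\ref{th} contains that statement, including the positivity. No
condition on $f$ is needed here because $\|\cdot\|$ is the uncentered norm. If
the class conditions are imposed on $X-f$ instead, the condition on $f$ makes
its contribution negligible. Indeed, $t_j-t_{j-1}\le n^{-1}\max g$, so
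Proposition~\ref{pr} with $\lambda=0$ bounds the error of $f$ on $[t_1,1]$ by
$O(n^{-m-\theta})$. On $[0,t_1]$, estimate \eqref{eq:first} below applies to
$f$, since $f^{(l)}$ is $\alpha$-H\"older.

(ii) The bounds $q\le2l+1$ and $k\le2m+1$ say that the splines use only
derivatives that are assumed to exist. In the original paper they are part of
the definition of a Hermite spline.

\medskip
Since $\beta=1$ is allowed, the second theorem of the same paper, in which the
process is smoother than the spline can exploit, is a special case.

\begin{corollary}\label{co}
Suppose that $X\in\cC^{l,\alpha}([0,1],M)\cap\cC^{k+1}((0,1])$, where $q\le k$
are odd and $l\le q\le2l+1$. Put $c_k(t):=\|X^{(k+1)}(t)\|^2$. If
$1\le p\le\infty$, $\{T_n\}$ is qRS$(h)$, and {\rm(C)} holds with $\nu=k+1$ and
$V=c_k$, then
\[
 \lim_{n\to\infty}n^{k+1}\|X-H_{q,k}(X,T_n)\|_p
 =\frac{\|(u(1-u))^{(k+1)/2}\|_p}{(k+1)!}\,
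 \bigl\|c_k^{1/2}h^{-(k+1)}\bigr\|_p ,
\]
which is positive unless $c_k\equiv0$.
\end{corollary}

\section{Numerical example}\label{se:ex}

Nothing in this section is used in the proofs. Let $X(t)=W(\sqrt t)$, where $W$
is a Wiener process, and interpolate linearly ($q=k=1$) at $t_j=(j/n)^2$. Here
\[
 l=m=0,\quad \alpha=\tfrac14,\quad \beta=\tfrac12,\quad
 c(t)=V(t)=h(t)=\frac1{2\sqrt t},\quad \psi(u)^2=u(1-u).
\]
The point $t=(j-1+y)^2/n^2$, $y\in[0,1]$, has relative position
$u=y-y(1-y)/(2j-1)$ in the $j$-th interval. By independence of increments, the
q.m.\ error $e_n(t)$ satisfies
\[
 n\,e_n(t)^2=(1-u)^2y+u^2(1-y)=y(1-y)+\frac{y^2(1-y)^2}{(2j-1)^2}.
\]
Integration and maximization give
\[
 n\|e_n\|_2^2=\frac16+\frac1{30n^2}\sum_{j=1}^n\frac1{2j-1},
 \qquad n\|e_n\|_\infty^2=\frac5{16}.
\]
For $p=2$, condition (C) holds with $r(s)=2s$ and $R(s)=(2s)^{-1/2}$. The
values of $n\|e_n\|_2^2$ for $n=1,2,5,10$ are $0.2000$, $0.1778$, $0.1690$,
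$0.1674$, and they tend to $1/6$, as Theorem~\ref{th} asserts. For $p=\infty$,
the two limit relations in (C) hold for this $r$ only with $O$ in place of $o$.
Formula \eqref{eq:main} would give $1/4$ instead of $5/16$, so (C) cannot be
weakened in this way.

\section{Proofs}\label{se:pro}

\noindent\emph{Proof of Proposition \ref{pr}.}
For $Z\in\cC^m([0,1])$, the remainder has the form
\[
 (Z-P_kZ)(u)=Z(u)-\sum_{i=0}^{(k-1)/2}
 \bigl(A_{i0}(u)Z^{(i)}(0)+A_{i1}(u)Z^{(i)}(1)\bigr)
\]
with fixed real polynomials $A_{i0},A_{i1}$, and only orders $i\le m$ occur.
Subtracting from $Z$ its Taylor terms at $0$ of degree less than $m$ changes
neither the remainder nor $Z^{(m)}$. After this subtraction, each $Z^{(i)}(x)$
is the integral of $Z^{(m)}$ against a measure of mass at most one: the unit
mass at $x$ if $i=m$, and $(x-v)^{m-i-1}dv/(m-i-1)!$ on $[0,x]$ if $i<m$.
Therefore
\begin{equation}\label{eq:rep}
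 (Z-P_kZ)(u)=\int_{[0,1]}Z^{(m)}(v)\,\mu_u(dv),
\end{equation}
where the signed measure $\mu_u$ does not depend on $Z$ and has total variation
at most $K:=1+\max_{[0,1]}\sum_i(|A_{i0}|+|A_{i1}|)$.

Since $m\le k$, the choice $Z(v)=v^m$ shows that $\mu_u([0,1])=0$. Take the
second moment of \eqref{eq:rep} and use
$2\,\E\,\xi\eta=\|\xi\|^2+\|\eta\|^2-\|\xi-\eta\|^2$. The terms that depend on
only one variable integrate to zero, which leaves
\begin{equation}\label{eq:var}
 \|(Z-P_kZ)(u)\|^2
 =-\frac12\iint\|Z^{(m)}(v)-Z^{(m)}(w)\|^2\,\mu_u(dv)\,\mu_u(dw).
\end{equation}

Apply \eqref{eq:var} to $Z(v)=\Delta^{-\nu}X(a+\Delta v)$ and to
$Z=\lambda^{1/2}B_m$. Hermite interpolation commutes with affine changes of
variable, so the left-hand sides are the squares of the two numbers
$N_1,N_2\ge0$ compared in the proposition. The integrands vanish for $v=w$, and
otherwise they equal
\[
 Q(a+\Delta v,a+\Delta w)\,|v-w|^{2\beta}\qquad\text{and}\qquad
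 \lambda\,|v-w|^{2\beta}.
\]
Hence $|N_1-N_2|^2\le|N_1^2-N_2^2|\le K^2\sup|Q-\lambda|$. \eop

\noindent\emph{Proof of Theorem \ref{th}.}
Put $e_n(t):=\|X(t)-H_{q,k}(X,T_n)(t)\|$. Constants $C_i$ do not depend on $n$,
$t$, or $u$.

\smallskip
\emph{The first interval.} Proposition~\ref{pr}, with $(l,\alpha,q)$ in place
of $(m,\beta,k)$ and with $\lambda=0$, gives $e_n\le C_1t_1^{l+\alpha}$ on
$[0,t_1]$. By \eqref{eq:r}, $t_1=\int_0^{1/n}g(s)\,ds=o(n^{-\nu/\sigma})$. Thus
\begin{equation}\label{eq:first}
 n^\nu\|e_n\|_{L_p[0,t_1]}\le C_1n^\nu t_1^{\sigma}\to0 .
\end{equation}

\emph{Passage to the square $S:=(0,1]\times[0,1]$.} For $t\in(t_{j-1},t_j]$,
$j\ge2$, let $I:=[t_{j-1},t_j]$ and $\Delta:=t_j-t_{j-1}$, and set
\[
 F_n(t,u):=n^\nu e_n(t_{j-1}+\Delta u).
\]
Set $F_n(t,u):=0$ for $t\le t_1$. A linear change of variable shows that the
$L_p$ norm of $F_n$ over $I\times[0,1]$ equals that of $n^\nu e_n$ over $I$, so
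$\|F_n\|_{L_p(S)}=n^\nu\|e_n\|_{L_p[t_1,1]}$. The right-hand side of
\eqref{eq:main} is the $L_p(S)$ norm of
\[
 F(t,u):=c(t)^{1/2}h(t)^{-\nu}\psi(u).
\]
In view of \eqref{eq:first}, it suffices to prove that $F_n\to F$ in $L_p(S)$.
Since $\int_Ih=1/n$, we have $n\Delta=1/h(\tau)$ for some $\tau\in I$, and
Proposition~\ref{pr} reads
\begin{equation}\label{eq:key}
 \bigl|h(\tau)^\nu F_n(t,u)-\lambda^{1/2}\psi(u)\bigr|
 \le K\sup_{x,y\in I,\ x\ne y}|Q(x,y)-\lambda|^{1/2},\qquad t>t_1 .
\end{equation}

\emph{Convergence: take $\lambda=c(t)$.} Fix $\delta>0$. As $G$ is uniformly
continuous, $\max_j(t_j-t_{j-1})\to0$. So for large $n$ and all $t\ge\delta$,
we have $t>t_1$ and $I\subset[\delta/2,1]$. On $[\delta/2,1]$ the functions $c$
and $h^{-\nu}$ are bounded and uniformly continuous, and \eqref{eq:c} holds.
Hence both the right-hand side of \eqref{eq:key} and
$h(\tau)^{-\nu}-h(t)^{-\nu}$ tend to zero uniformly in $t\ge\delta$, and
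\begin{equation}\label{eq:unif}
 F_n\to F\quad\text{uniformly on }[\delta,1]\times[0,1].
\end{equation}

\emph{Domination: take $\lambda=0$.} Let $z$ maximize $V$ on $I$. By
\eqref{eq:key} and \eqref{eq:V},
\[
 F_n(t,u)\le K\,V(z)^{1/2}g(H(\tau))^\nu .
\]
The numbers $H(t),H(\tau),H(z)$ lie in $[(j-1)/n,j/n]$ with $j\ge2$, so they
are within a factor $2$ of one another. Choose $\delta_0>0$ so small that the
majorizations in (C), and the shifting property \eqref{eq:shift} of the
majorants, hold on $(0,2H(\delta_0)]$. Then for $t_1<t\le\delta_0$,
\[
 F_n(t,u)\le C_2\,V(z)^{1/2}r(H(z))^\nu\le C_3\,D(t),
\]
where
\[
 D(t):=\begin{cases}
 R(H(t))\,r(H(t))^\nu, & p<\infty,\\[2pt]
 \sup\{V(x)^{1/2}r(H(x))^\nu:\ 0<H(x)\le2H(t)\}, & p=\infty.
 \end{cases}
\]
The bound $F_n\le C_3D$ is trivial for $t\le t_1$. In both cases, (C) gives
$\|D\|_{L_p(0,\delta]}\to0$ as $\delta\to0$. Since $c\le V$, we also have
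$c^{1/2}h^{-\nu}\le D$ on $(0,\delta_0]$. In particular,
$\|c^{1/2}h^{-\nu}\|_p<\infty$. Together with \eqref{eq:unif}, these bounds
give
\[
 \limsup_{n\to\infty}\|F_n-F\|_{L_p(S)}\le C_4\|D\|_{L_p(0,\delta]}
 \qquad\text{for all }0<\delta\le\delta_0,
\]
with $C_4=C_3+\max\psi$. Letting $\delta\to0$ proves \eqref{eq:main}.

\smallskip
\emph{Positivity.} If $b^{m,\beta}_{k,p}=0$, then $\psi\equiv0$ by continuity.
Then $B_m=P_kB_m$ is a polynomial with coefficients in $L^2(\Omega)$, and so is
$B=B_m^{(m)}$. This gives $t^\beta=\|B(t)-B(0)\|=O(t)$ as $t\to0$, which is
false for $\beta<1$. The other factor in \eqref{eq:main} is positive whenever
the continuous function $c$ is not identically zero. \eop

\noindent\emph{Proof of Corollary \ref{co}.}
The quotient $(X^{(k)}(y)-X^{(k)}(x))/(y-x)$ is the average over $[x,y]$ of
$X^{(k+1)}$, which is uniformly continuous on each $[\delta,1]$. Hence
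$X\in\cCB^{k,1}((0,1],c_k,c_k)$, and Theorem~\ref{th} applies with $m=k$ and
$\beta=1$. Now $B(t)=\xi t$ with $\|\xi\|=1$, so $B_k(t)=\xi t^{k+1}/(k+1)!$.
The interpolation remainder of $u^{k+1}$ is the monic polynomial of degree
$k+1$ with zeros of order $(k+1)/2$ at $0$ and at $1$. Thus
$\psi(u)=(u(1-u))^{(k+1)/2}/(k+1)!$. \eop

\bigskip
\noindent{\bf References}
\begin{reflist}
\item Abramowicz, K.\ and Seleznjev, O.\ (2011a). Spline approximation of a
random process with singularity. \emph{J.\ Statist.\ Plann.\ Inference} 141,
1333--1342. Statements and proofs are cited from arXiv:1004.5289.

\item Abramowicz, K.\ and Seleznjev, O.\ (2011b). Stratified Monte Carlo
quadrature for continuous random fields. arXiv:1104.4920.

\item Abramowicz, K.\ and Seleznjev, O.\ (2013). Piecewise-multilinear
interpolation of a random field. \emph{Adv.\ in Appl.\ Probab.} 45, 945--959.
arXiv:1102.1871.

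\item Berman, S.M.\ (1974). Sojourns and extremes of Gaussian processes.
\emph{Ann.\ Probab.} 2, 999--1026.

\item Bingham, N.H., Goldie, C.M., and Teugels, J.L.\ (1987). \emph{Regular
Variation}. Cambridge Univ.\ Press.

\item de Boor, C.\ (1973). Good approximation by splines with variable knots.
In: Meir, A.\ and Sharma, A., Eds., \emph{Spline Functions and Approximation
Theory}, Birkh\"auser, 57--72.

\item Cioranescu, D., Damlamian, A., and Griso, G.\ (2002). Periodic unfolding
and homogenization. \emph{C.\ R.\ Math.\ Acad.\ Sci.\ Paris} 335, 99--104.

\item Davis, P.J.\ (1975). \emph{Interpolation and Approximation}. Dover, New
York.

\item Hashorva, E., Lifshits, M., and Seleznjev, O.\ (2012). Approximation of a
random process with variable smoothness. arXiv:1206.1251.

\item Matheron, G.\ (1973). The intrinsic random functions and their
applications. \emph{Adv.\ in Appl.\ Probab.} 5, 439--468.

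\item Sacks, J.\ and Ylvisaker, D.\ (1966). Designs for regression problems
with correlated errors. \emph{Ann.\ Math.\ Statist.} 37, 66--89.

\item Seleznjev, O.\ (2000). Spline approximation of random processes and
design problems. \emph{J.\ Statist.\ Plann.\ Inference} 84, 249--262.
\end{reflist}

\end{document}
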